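# Factorial Codes for Query Inference Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasarch and Hird proved that queries in a language reducible to $[S,<]^2$, such as $[+,<]$ or $[+,<,\mathrm{POW}_b]$, do not suffice to learn all computable sets. This holds even for teams of behaviorally correct learners that are allowed anomalies. They also proved that such queries cannot replace a mindchange. We derive these results from one explicit coding. Every $[S,<]^2$ query about $\{(2j+A(j)+1)! : j\in\mathsf N\}$ can be answered from finitely many bits of $A$, so on these sets a query learner is just a passive learner. The only result used without proof is Büchi's translation of formulas into automata.

## 1 Introduction

Gasarch and Smith [9] introduced learners that ask questions, in a logical language $L$, about the computable set they are trying to identify. Two problems about these learners concern us.

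1. Can they learn $COMP$, the class of all computable sets? Negative answers were given for $[S,<]$ in [9], using $\omega$-automata, and for $[+,<]$ in [8], using $k$-good sets.
2. Can their questions make up for having one mindchange fewer? A negative answer for $[+,<]$ was given in [10].

Gasarch and Hird [6] simplified and extended this work by reducing other languages to $[S,<]^2$. For the first problem they diagonalize inside a decreasing sequence of uncountable $\omega$-regular sets. This takes a test for uncountability, a decomposition into sets $UV^\omega$, and an argument that the limit set satisfies every answer given. For the second problem they develop a separate theory of nice languages.

Our proof needs none of these tools. The hard sets are **written down in advance**, independently of the learner. For $[+,<,\mathrm{POW}_b]$ they are
$$\{\,b^{(2j+A(j)+1)!} : j\in\mathsf N\,\},\qquad A\in COMP.$$
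They work because an automaton knows the length of a long run of zeros only modulo some $m$, and almost every factorial is divisible by $m$.

Here is what we prove. Throughout the paper $a,b,d,n\in\mathsf N$, with $b\ge2$ and $d\ge1$.

1. If $L\le_{\mathsf N}[S,<]^2$, then:

   (a) $COMP\notin[1,d]QBC^a[L]$;

   (b) $PEX_{n+1}-QEX^a_n[L]\neq\emptyset$, and hence $QEX^a_n[L]\subsetneq QEX^a_{n+1}[L]$;

   (c) $L$ is quasi cardinality decidable (QCD).

2. If only $L\le_{wb}[S,<]^2$, then (b) and (c) hold.

3. Item 1 applies to $[S,<]^2$, $[+,<]$, $[+,<,\mathrm{POW}_b]$, and $[S,<,P]^2$ for $P\in\{\mathrm{FAC},\mathrm{POW}_b,\mathrm{POLY}_b\}$.

This includes the general theorems of [6] about the two reductions, and its Corollaries 9.1 and 9.2. For the languages $[S,<,P]^2$, conclusion (a) is not obtained in [6]. The shortest route to $COMP\notin QEX[+,<,\mathrm{POW}_b]$ is Sections 2.3, 3.1, 4.1, 4.2 and 5. Section 8, which the main proof does not use, answers the open question of [6].

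The ingredients have the following sources.

- Shortening runs of zeros, and applying this to the factorials, is the contraction method of Elgot and Rabin [5]. A similar use of divisibility appears in [11, Lemma 4.5].
- The translation of addition into monadic logic goes back to Büchi [2], and we use it as [6] does.
- The diagonalizations of Section 3 are classical [4, 14]. The one for mindchanges is also used in [6].
- The use of specially spaced sets to control queries goes back to the $k$-good sets of [8], which Stephan [15] also used.
- Gasarch and Lee [7] proved a general theorem that lifts separations from passive inference to query inference.

No novelty is claimed for the strategy of reducing to passive inference. The contribution is that a closed formula and a pumping argument carry it out. I have not checked the proofs in [7, 8, 15], so the detailed comparison above is with [6].

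## 2 Definitions

### 2.1 Query Languages and Reductions

We identify a subset of $\mathsf N$ with its characteristic word, and an $r$-tuple of sets with an infinite word over $\{0,1\}^r$. We write $A{\restriction}k$ for $A(0)\cdots A(k-1)$.

A *query language* is first order logic over $\mathsf N$ with equality, numerals, and the symbols listed in brackets. The superscript 2 permits quantifiers over sets. A *query* is a formula $\psi(X)$ whose only free variable is the set variable $X$. The symbol $S$ denotes successor. The predicates $\mathrm{FAC}$, $\mathrm{POW}_b$, $\mathrm{POLY}_b$ hold of the numbers of the form $i!$, $b^i$, $i^b$ respectively.

**Definition 2.1** ([6]) Let $L$ be a query language.

1. $L\le_{\mathsf N}[S,<]^2$ if there are a computable set $E$ and a computable bijection $f:E\to\mathsf N$ with the following property. From a query $\psi$ over $L$ one can compute a query $\psi'$ over $[S,<]^2$ such that $\psi(A)\Leftrightarrow\psi'(f(A))$ for all $A\subseteq E$.

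2. $L\le_{wb}[S,<]^2$ if there are an infinite computable set $E$ and uniformly computable bijections $f_i:E\to E_i\subseteq\mathsf N$ with two properties. From $i$ one can compute a Büchi automaton (Section 4.1) that accepts just the word $E_i$. From $\psi$ one can compute $i$ and a query $\psi'$ over $[S,<]^2$ such that $\psi(A)\Leftrightarrow\psi'(f_i(A))$ for all $A\subseteq E$.

3. $L$ is *QCD* if some algorithm, given $\psi$, selects a member of $\{\psi,\neg\psi\}$ that is true of uncountably many sets.

### 2.2 Inductive Inference

Program $e$ computes the partial $\{0,1\}$-valued function $\varphi_e$. It is *$a$-correct* for $A$ if $\varphi_e(x)$ diverges or differs from $A(x)$ for at most $a$ values of $x$.

An *inductive inference machine* (IIM) is a total computable map from finite binary strings to conjectures. It is fed the successive prefixes of the target set. A *query inference machine* (QIM) asks queries over $L$ about the target, receives the true answers, and issues conjectures as it runs. Conjectures are programs, except that a machine may initially abstain.

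A machine *$BC^a$-infers* $A$ if from some time on its latest conjecture is always $a$-correct for $A$. It *$EX^a$-infers* $A$ if, in addition, its conjecture changes finitely often. It *$EX^a_n$-infers* $A$ if, in addition, there are at most $n$ changes. We omit the superscript when $a=0$.

The same symbols denote the collections of classes $\mathcal S\subseteq COMP$ all of whose members are inferred by one IIM. They take the following prefixes.

- $Q$: the machine is a QIM.
- $P$: every conjecture is a total program.
- $[1,d]$: there are $d$ machines, and each member of $\mathcal S$ is inferred by at least one of them.

### 2.3 Codes

**Definition 2.2** A *code* is a computable sequence $x_0,x_1,\ldots$ of distinct numbers with computable range. Given a code and $A\subseteq\mathsf N$, put
$$\widehat A=\{x_{2j+A(j)}:j\in\mathsf N\}.$$
The code is *local* for $L$ if for each query $\psi$ there is a $k$ such that the truth value of $\psi(\widehat A)$ depends only on $A{\restriction}k$. It is *effective* for $L$ if, moreover, $k$ and the table of these $2^k$ truth values can be computed from $\psi$.

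For every code, a program for $A$ effectively yields one for $\widehat A$, and
$$A(j)=\widehat A(x_{2j+1}),\qquad |\widehat A\mathbin\triangle\widehat B|=2\,|A\mathbin\triangle B|. \tag{1}$$

## 3 Consequences of Having a Code

### 3.1 Effective Code $\Rightarrow COMP\notin[1,d]QBC^a[L]$

We begin with the known passive case.

**Lemma 3.1** $COMP\notin[1,d]BC^a$.

**Proof:** Let $N_1,\ldots,N_d$ be IIMs, and regard an abstention as a program that never halts. Call a string $\sigma$ *$i$-bold* if the program $N_i(\sigma)$ halts on at least $a+1$ arguments $x\ge|\sigma|$. Let $D(\rho)$ be the set of $i$ such that no extension of $\rho$ is $i$-bold. Extending $\rho$ can only enlarge $D(\rho)$. Fix $\rho$ with $|D(\rho)|$ maximal. Then for $i\notin D(\rho)$, every extension of $\rho$ has an $i$-bold extension.

Build $A$ in rounds, starting from $\rho$. In each round append a $0$, and then do the following for each $i\notin D(\rho)$. Search for an $i$-bold extension $\sigma$ of the current string, together with $a+1$ halting computations that witness this. Extend $\sigma$ so as to contradict all of them.

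Every search ends, and $\rho$ and $D(\rho)$ are finite data, so $A$ is computable. If $i\notin D(\rho)$, infinitely many conjectures of $N_i$ on $A$ have more than $a$ errors. If $i\in D(\rho)$, every conjecture after $\rho$ has finite domain. So no $N_i$ $BC^a$-infers $A$. ∎

**Theorem 3.2** *If $L$ has an effective code, then $COMP\notin[1,d]QBC^a[L]$.*

**Proof:** We turn a QIM $M$ into an IIM $N$. On input $\sigma$, simulate $M$ for $|\sigma|$ steps, answering each query by looking up $\sigma{\restriction}k$ in its table. Stop early if a query has $k>|\sigma|$. If the latest conjecture is $e$, output a program for $j\mapsto\varphi_e(x_{2j+1})$. If there is none, abstain.

On the prefixes of $A$, these simulations are initial parts of the true run of $M$ on $\widehat A$, and their lengths tend to infinity. By (1), if $e$ is $a$-correct for $\widehat A$, then the program output is $a$-correct for $A$. So $N$ $BC^a$-infers $A$ whenever $M$ $BC^a$-infers $\widehat A$.

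Since $\widehat A$ is computable whenever $A$ is, a team of $d$ QIMs for $COMP$ would give a team of $d$ IIMs for $COMP$. This contradicts Lemma 3.1. ∎

### 3.2 Local Code $\Rightarrow PEX_{n+1}-QEX^a_n[L]\ne\emptyset$

**Theorem 3.3** *If $L$ has a local code, then $PEX_{n+1}-QEX^a_n[L]\neq\emptyset$ and $QEX^a_n[L]\subsetneq QEX^a_{n+1}[L]$.*

**Proof:** Let $c=a+1$ and
$$\mathcal S=\{\widehat F: |F|\in\{0,c,2c,\ldots,(n+1)c\}\}.$$
An IIM can list, in order of appearance, those $j$ for which it has seen that $x_{2j+1}$ is in the target. Let $G$ be the longest initial part of this list whose length is a multiple of $c$. The machine conjectures a canonical total program for $\widehat G$. On $\widehat F\in\mathcal S$, the set $G$ changes at most $n+1$ times and ends at $F$. Thus $\mathcal S\in PEX_{n+1}$.

Suppose a QIM $M$ $EX^a$-infers every member of $\mathcal S$. We find $F_0,\ldots,F_{n+1}$, with $|F_i|=ic$, such that the run of $M$ on $\widehat{F_i}$ contains an $a$-correct program for each of $\widehat{F_0},\ldots,\widehat{F_i}$.

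Take $F_0=\emptyset$. Given $F_i$, follow its run until these programs have appeared. Finitely many queries have been asked, so for some $k$ their answers depend only on $F_i{\restriction}k$. Form $F_{i+1}$ by adding $c$ new elements that are at least $k$. The run on $\widehat{F_{i+1}}$ begins in the same way. It also contains an $a$-correct program for $\widehat{F_{i+1}}$, since that set is in $\mathcal S$.

By (1), any two of the sets $\widehat{F_i}$ differ in at least $2c>2a$ places, so no program is $a$-correct for two of them. Hence $M$ outputs at least $n+2$ different programs on $\widehat{F_{n+1}}$, and $\mathcal S\notin QEX^a_n[L]$.

Finally, $\mathcal S\in QEX^a_{n+1}[L]$, because the queries $0\in X$, $1\in X,\ldots$ let a QIM simulate an IIM. ∎

### 3.3 Effective Code $\Rightarrow L$ is QCD

**Theorem 3.4** *If $L$ has an effective code, then $L$ is QCD.*

**Proof:** Given $\psi$, read the entry for $0^k$ in its table. It is the truth value of $\psi$ on the uncountably many sets $\widehat A$ with $A{\restriction}k=0^k$. ∎

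## 4 Codes from Reductions to $[S,<]^2$

### 4.1 Automata and Gaps

A *Büchi automaton* is a nondeterministic finite automaton that accepts an infinite word if some run on it enters accepting states infinitely often.

An automaton accepts some word iff a reachable cycle contains an accepting state. Such a cycle gives an accepted word of the form $uv^\omega$. We can also decide whether a given word $uv^\omega$ is accepted: apply this test to the product of the automaton with a path labelled $u$ followed by a loop labelled $v$.

**Proposition 4.1** (Büchi [3]) *From a formula $\phi(X_1,\ldots,X_r)$ over $[S,<]^2$ one can compute a Büchi automaton over $\{0,1\}^r$ that accepts exactly the tuples satisfying $\phi$.*

**Definition 4.2** Let $\mathcal A$ be a Büchi automaton.

1. The *type* of a finite path in $\mathcal A$ records its first state, its last state, and whether one of its transitions enters an accepting state. The *profile* of a finite word is the set of types of the paths that it labels.
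2. For positive integers, $\ell\approx_m\ell'$ means that $\ell=\ell'$, or that $\ell,\ell'\ge m$ and $\ell\equiv\ell'\pmod m$. This is an equivalence relation.
3. The *gaps* of an infinite set $\{y_0<y_1<\cdots\}$ are $\ell_0=y_0+1$ and $\ell_j=y_j-y_{j-1}$ for $j\ge1$. Its characteristic word is $0^{\ell_0-1}1\,0^{\ell_1-1}1\cdots$.

**Lemma 4.3** *Let $\mathcal A$ be a Büchi automaton whose alphabet has a letter $0$.*

1. *If for each $j$ the nonempty words $u_j$ and $v_j$ have the same profile, then $\mathcal A$ accepts $u_0u_1\cdots$ iff it accepts $v_0v_1\cdots$.*
2. *One can compute $m\ge1$, called a* modulus *of $\mathcal A$, with the following property. If $c_0,c_1,\ldots$ are letters and $\ell_j\approx_m\ell_j'$ for all $j$, then $\mathcal A$ accepts $0^{\ell_0-1}c_0\,0^{\ell_1-1}c_1\cdots$ iff it accepts $0^{\ell'_0-1}c_0\,0^{\ell'_1-1}c_1\cdots$.*

**Proof:** 1) In an accepting run, replace each path reading $u_j$ by a path of the same type reading $v_j$. The result is an accepting run. The converse is symmetric.

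2) There are finitely many profiles, and the profiles of $u$ and $v$ determine that of $uv$. Search for $s\ge0$ and $p\ge1$ such that $0^s$ and $0^{s+p}$ have the same profile. For $t\ge s$, the profile of $0^t$ then depends only on $t\bmod p$. Take $m=(s+1)p$ and apply part 1. ∎

### 4.2 $L\le_{\mathsf N}[S,<]^2\Rightarrow L$ has an Effective Code

This is the central step.

**Theorem 4.4** *If $L\le_{\mathsf N}[S,<]^2$ via $f:E\to\mathsf N$, then $x_i=f^{-1}((i+1)!)$ is an effective code for $L$.*

**Proof:** The $x_i$ are distinct, and their range $\{z\in E:f(z)\in\mathrm{FAC}\}$ is computable. Given $\psi$, compute an automaton $\mathcal A$ for $\psi'$ and a modulus $m$.

For any $A$, the elements of $Y=f(\widehat A)$, in increasing order, are
$$y_j=(2j+A(j)+1)!.$$
For $j\ge m$, the number $y_j$ is divisible by $m$. So every gap $\ell_j$ with $j>m$ is a positive multiple of $m$, which means $\ell_j\approx_m m$. By Lemma 4.3,
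$$\psi(\widehat A)\iff\mathcal A\text{ accepts }Y\iff\mathcal A\text{ accepts }Y(0)\cdots Y(y_m)\,(0^{m-1}1)^\omega .$$
The last condition can be decided from $A(0),\ldots,A(m)$. ∎

### 4.3 $L\le_{wb}[S,<]^2\Rightarrow L$ has a Local Code and is QCD

None of our particular languages needs this subsection. It is included to recover the theorems of [6] on $\le_{wb}$ in full. The bijections need not preserve order.

**Theorem 4.5** *If $L\le_{wb}[S,<]^2$, then (1) $L$ has a local code, and (2) $L$ is QCD.*

**Proof:** 1) List the queries effectively as $\psi_0,\psi_1,\ldots$. Let $h_k$ be the bijection that the reduction assigns to $\psi_k$, and let $m_k$ be a computed modulus of the automaton for $\psi_k'$. At stage $j$, search for $x_{2j}<x_{2j+1}$ in $E$, larger than all earlier terms, such that for every $k\le j$:

- $h_k(x_{2j})$ and $h_k(x_{2j+1})$ are both at least $m_k+\max(\{0\}\cup\{h_k(x_i):i<2j\})$;
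- $h_k(x_{2j})\equiv h_k(x_{2j+1})\pmod{m_k}$.

The size conditions exclude finitely many elements of $E$. Two of the remaining elements have the same tuple of residues, so the search ends. The sequence is computable and increasing, hence a code.

Suppose $A{\restriction}k=B{\restriction}k$. By the first condition, $h_k(\widehat A)$ and $h_k(\widehat B)$ have the same $k$ least elements, namely those contributed by $j<k$. Their other elements occur in the order of $j$, with gaps at least $m_k$. By the second condition, corresponding gaps are congruent modulo $m_k$. Lemma 4.3 gives $\psi_k(\widehat A)\Leftrightarrow\psi_k(\widehat B)$.

2) Given $\psi$, compute $i$, an automaton $\mathcal A$ for $\psi'$, and a modulus $m$. From the automaton for $E_i$, find $u,v$ with $E_i=uv^\omega$. Choose $t\in E_i$ with $t\ge|u|$. Then $T=\{t+jm|v|:j\in\mathsf N\}\subseteq E_i$.

There are uncountably many infinite $Y\subseteq T$ that contain $t$. For each of them, Lemma 4.3 shows that $\psi(f_i^{-1}(Y))$ holds iff $\mathcal A$ accepts $0^t1(0^{m-1}1)^\omega$. Decide this, and output $\psi$ or $\neg\psi$ accordingly. ∎

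## 5 $[+,<,\mathrm{POW}_b]\le_{\mathsf N}[S,<]^2$

**Lemma 5.1** *$[+,<,\mathrm{POW}_b]\le_{\mathsf N}[S,<]^2$, with $E=\mathrm{POW}_b$ and $f(b^i)=i$. The same reduction works for $[+,<]$.*

**Proof:** Eliminate $<$ and nested terms by introducing quantified variables. The remaining atomic formulas are $y=z$, $y=t$ for a numeral $t$, $x+y=z$, $\mathrm{POW}_b(y)$, and $y\in X$.

Write $y_i$ for the coefficient of $b^i$ in the base $b$ expansion of $y$. Represent $y$ by the $b$ sets $Y_c=\{i:y_i=c\}$, $c<b$. The tuples that arise are the partitions of $\mathsf N$, with empty parts allowed, in which $Y_0$ is cofinite. This condition is expressible in $[S,<]^2$. Replace each quantifier over numbers by quantifiers over such tuples.

Let the free variable $Z$ stand for $f(X)$, and translate atomic formulas as follows.

1. $y=z$ and $y=t$: corresponding digits are equal.
2. $x+y=z$: there is a set $C$ of carries with $0\notin C$ and $x_i+y_i+C(i)=z_i+b\,C(i+1)$ for all $i$. This equation is a finite disjunction over the possible digits and carries.
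3. $\mathrm{POW}_b(y)$: for some $i$ we have $y_i=1$, and all other digits are $0$.
4. $y\in X$: the same as item 3, with $i\in Z$ also required.

By induction on formulas, the translation preserves truth whenever $X\subseteq\mathrm{POW}_b$ and $Z=f(X)$. ∎

## 6 $[S,<,P]^2\le_{\mathsf N}[S,<]^2$ for several $P$

**Definition 6.1** An infinite computable set $P=\{p_0<p_1<\cdots\}$ with gaps $\ell_i$ is *gap periodic* if from $m\ge1$ one can compute $t\ge0$ and $r\ge1$ such that $\ell_{i+r}\approx_m\ell_i$ for all $i\ge t$.

**Example 6.2** $\mathrm{FAC}$, $\mathrm{POW}_b$ and $\mathrm{POLY}_b$ are gap periodic. In each case $\ell_i\ge i$, so it suffices to compute a period of $p_i\bmod m$ and a point where it begins. The residue of $(i+1)!$ is $0$ for $i\ge m$. The residues of $b^i$ are periodic from their first repetition. The residues of $i^b$ have period $m$.

**Lemma 6.3** *If $P$ is gap periodic, then $[S,<,P]^2\le_{\mathsf N}[S,<]^2$, with $E=P$ and $f(p_i)=i$.*

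**Proof:** Given $\psi$, regard $P$ as a second free set variable. Compute an automaton $\mathcal A$ over $\{0,1\}^2$ for the resulting formula, and a modulus $m$ for the letter $0=(0,0)$. If $A\subseteq P$ and $Z=f(A)$, then the word for $(A,P)$ is
$$0^{\ell_0-1}(Z(0),1)\;0^{\ell_1-1}(Z(1),1)\cdots .$$
Compute $t,r$ from $m$. Put $\ell'_i=\ell_i$ for $i<t+r$, and $\ell'_i=\ell'_{i-r}$ otherwise. By Lemma 4.3, replacing each $\ell_i$ by $\ell_i'$ does not affect acceptance.

Hence $\psi(A)$ holds iff there is a sequence of path types $\tau_0,\tau_1,\ldots$ such that:

- $\tau_i$ belongs to the profile of $0^{\ell_i'-1}(Z(i),1)$;
- $\tau_0$ begins at the start state, and $\tau_{i+1}$ begins where $\tau_i$ ends;
- infinitely many $\tau_i$ enter an accepting state.

This can be written as a query $\psi'(Z)$ over $[S,<]^2$. Use one set variable for each type, and $t+r$ set variables for a counter that starts at $0$, increases by one at each step, and returns from $t+r-1$ to $t$. The value of the counter at $i$ determines $\ell_i'$. ∎

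**Note 6.4** Lemma 8.8 of [6] assumes that the word $thin_{m,0}(P)$ is ultimately periodic, effectively in $m$. That word is obtained by reducing each run of more than $m$ zeros, modulo $m!$, to a length in $(m,m+m!]$. This preserves every gap up to $\approx_m$. So every predicate covered there is gap periodic.

## 7 Corollaries

**Corollary 7.1** *Suppose $L\le_{\mathsf N}[S,<]^2$. In particular, $L$ may be any of*
$$[S,<]^2,\quad[+,<],\quad[+,<,\mathrm{POW}_b],\quad[S,<,\mathrm{FAC}]^2,\quad[S,<,\mathrm{POW}_b]^2,\quad[S,<,\mathrm{POLY}_b]^2 .$$
*Then:*

1. *$COMP\notin[1,d]QBC^a[L]$. Hence $COMP\notin QBC^a[L]$ and $COMP\notin QEX[L]$.*
2. *$PEX_{n+1}-QEX^a_n[L]\ne\emptyset$.*
3. *$QEX^a_n[L]\subsetneq QEX^a_{n+1}[L]$.*
4. *$L$ is QCD.*

**Proof:** The first language reduces by the identity, and the others by Lemma 5.1, Example 6.2 and Lemma 6.3. Theorem 4.4 supplies an effective code. Apply Theorems 3.2, 3.3 and 3.4. ∎

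**Corollary 7.2** *If $L\le_{wb}[S,<]^2$, then conclusions 2, 3 and 4 of Corollary 7.1 hold.*

**Proof:** Combine Theorems 4.5 and 3.3. ∎

## 8 Further Results

Gasarch and Hird ask whether $[S,<,\mathrm{POW}_2,\mathrm{POW}_3]^2$ is QCD. Codes answer this too. In place of the factorials we use a computable homogeneous set, following Rabinovich and Thomas [13].

**Theorem 8.1** *Let $L=[S,<,P_1,\ldots,P_r]^2$, where the $P_i$ are unary. If the truth of sentences of $L$ is decidable, then $L$ has an effective code.*

**Proof:** The hypothesis makes each $P_i$ computable. List the queries as $\psi_0,\psi_1,\ldots$, and let $\mathcal A_k$ be an automaton for $\psi_k$ that reads $(X,P_1,\ldots,P_r)$.

For $x<y$, let $w(x,y)$ be the part of the word $(\{x\},P_1,\ldots,P_r)$ on positions $x,\ldots,y-1$. Let $\chi_k(x,y)$ be its profile in $\mathcal A_k$. A path can be described by one set per state, so "$\chi_k(x,y)=c$" is effectively expressible in $L$.

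We choose numbers $x_0<x_1<\cdots$ and profiles $c_0,c_1,\ldots$ so that the following holds at stage $k$.

> There is an infinite set $H$ of numbers above $x_k$ such that, for each $i\le k$, $\chi_i$ has the constant value $c_i$ on pairs from $\{x_i,\ldots,x_k\}\cup H$.

A suitable pair $(x_k,c_k)$ exists. By Ramsey's theorem, the previous $H$ (or $\mathsf N$, if $k=0$) has an infinite subset on whose pairs the finite coloring $\chi_k$ is constant. Its least element serves as $x_k$, and the rest as the new $H$. For each candidate pair the displayed condition is a sentence of $L$, so a suitable pair can be found by search.

Now cut the word $(\widehat A,P_1,\ldots,P_r)$ just before each position $x_{2j+A(j)}$ with $j\ge k$. The first piece $u$ can be computed from $A(0),\ldots,A(k)$, and all later pieces have profile $c_k$. By Lemma 4.3, $\psi_k(\widehat A)$ holds iff $\mathcal A_k$ accepts $u\,w(x_k,x_{k+1})^\omega$. This is decidable. ∎

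Berthé et al. [1] proved that the monadic second order theory of $(\mathsf N,<,\mathrm{POW}_2,\mathrm{POW}_3)$ is decidable. By Theorem 8.1 and Section 3, all four conclusions of Corollary 7.1 therefore hold for $[S,<,\mathrm{POW}_2,\mathrm{POW}_3]^2$. The QCD conclusion alone could also be obtained from [1] and the elimination of cardinality quantifiers in [12].

## 9 Open Questions

For which computable sets $P$ is $COMP\in QEX[S,<,P]^2$? By Theorems 8.1 and 3.2, the monadic theory of $(\mathsf N,<,P)$ must be undecidable. We do not know a condition that is both necessary and sufficient.
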